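# Markdown Pricing with Shared Inventory Under Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers products that draw on shared resources, does not know the demand curves, and may never raise a price. For one product, the optimal regret over $T$ rounds is known to be $\tilde\Theta(T^{3/4})$. We treat arbitrary resource networks. We assume that inventories are proportional to $T$, and that each product's mean demand is a regular, Lipschitz function of its own price that vanishes at the top price. The benchmark is the best unrestricted policy that knows demand.

For large enough Lipschitz constants, every network has minimax regret either $\tilde\Theta(T^{3/4})$ or $\Theta(T)$. An exchange property of the capacity region decides which. Single resources, polymatroids and nested bundles have the property, while a hotel selling three nights can fail it. On every network, one deterministic markdown policy earns a $1-1/e$ fraction of the benchmark, up to a sublinear term. When the seller cannot turn customers away, no deterministic markdown policy guarantees a larger fraction on all networks.

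*Key words:* markdown pricing; network revenue management; demand learning; polymatroids

## 1. Introduction

Take a seller who must learn demand while selling, and whose prices can only fall. Jia, Li and Ravi (2021) and Chen (2021) showed that this restriction is affordable for a single product with Lipschitz, unimodal revenue. The optimal regret rises from about $T^{2/3}$ to about $T^{3/4}$, but the fraction of revenue lost still vanishes. Jia, Li and Ravi also obtain this rate with finite inventory, against the best fixed price.

Inventory is often shared, however. A bundle competes with its components for stock, and a two-night stay competes with one-night stays for rooms. A markdown is then a lasting claim on common resources. Whether the claim is justified depends on the demand for other products at prices not yet tried, and trying those prices creates further claims.

This leads to our question: **On which resource networks can a markdown-only seller learn to price optimally, and how much can she secure on the others?**

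### 1.1. Our Contributions

We study network revenue management with $n$ products. Mean demands are Lipschitz, regular and zero at the top price, and there are no cross-price effects. Products therefore interact only through inventory.

1. **A Dichotomy for All Networks:** We define a *deadlock*, a failure of an exchange property of the capacity region. Without a deadlock, our Safe Exchange policy has regret $\tilde O(T^{3/4})$, which is optimal up to logarithms. With a deadlock and a large enough Lipschitz constant, every markdown policy has regret $\Omega(T)$. This holds even if demand is noiseless and the seller may randomize and refuse customers (Theorems 1 and 2).

2. **A Tight Guarantee on Every Network:** Our Greedy Markdown policy earns $(1-1/e)\,\mathrm{OPT}-\tilde O(T^{6/7})$ on any fixed network (Theorem 3). No larger constant holds across all networks for deterministic policies that cannot refuse customers (Theorem 4). These are the policies that Jia, Li and Ravi consider.

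3. **Explicit Classification:** Polymatroids, single resources and two-product networks have no deadlock. Now suppose that products use one unit of each resource they need, and that each resource is also sold alone. Then sublinear regret is attainable for all inventories and Lipschitz constants if and only if any two products use nested or disjoint sets of resources (Theorem 5).

4. **The Dynamic Benchmark:** Jia, Li and Ravi ask whether their finite-inventory guarantee extends to the best policy that knows demand. Under our assumptions it does, by Theorems 1 and 5. Under their assumption of unimodal revenue alone, it does not (Proposition 1).

Section 2 gives the model, policies and results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 proves the classification.

### 1.2. Previous Work

| | Monotone decisions | Coupling of products | Guarantee |
|---|---|---|---|
| Besbes and Zeevi (2012) | No | Any resource network | Sublinear regret |
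| Jia et al. (2021), Chen (2021) | Yes | One product | $\tilde\Theta(T^{3/4})$ |
| Salem et al. (2021) | Yes | Difference constraints | $\tilde O(\sqrt T)$ under curvature assumptions |
| **This work** | Yes | Any resource network | $\tilde\Theta(T^{3/4})$ or $\Theta(T)$; ratio $1-1/e$ |

**Markdown Pricing:** Our learning routine runs the Uniform Elimination test of Jia et al. (2021) for all unit costs at once. Jia et al. (2023) treat parametric demand for one product. The closest multidimensional work that we know is Salem et al. (2021). They optimize a separable, smooth, convex objective satisfying a Polyak–Łojasiewicz condition, using monotone decisions with bounded pairwise differences. They do not consider resource constraints.

**Network Revenue Management:** The model and its fluid bound go back to Gallego and van Ryzin (1997). Besbes and Zeevi (2012), Badanidiyuru et al. (2013), Ferreira et al. (2018) and Chen and Gallego (2018) add demand learning. Their policies move prices in both directions.

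**Greedy Allocation:** Edmonds (1970) and Federgruen and Groenevelt (1986) connect greedy allocation to polymatroids. Hoffman and Tucker (1988) and Faigle et al. (1996) study packing programs solved by a greedy order. Our criterion is in this spirit, but it allows adaptive, simultaneous moves. Polyhedra with submodular support functions were studied by Fujishige et al. (2004), and our use of submodularity follows analyses of monotone auctions such as Ausubel (2006).

Theorem 3 adapts the continuous greedy method (Călinescu et al. 2011). The shrinking sets behind Theorem 4 recall Karp et al. (1990). Our hard instances have separable concave revenue, so they would be easy to optimize if demand were known.

## 2. Model

There are $n$ products, $m$ resources and $T\ge2$ rounds. A unit of product $i$ consumes $A_{ji}\ge0$ units of resource $j$, whose inventory is $\rho_jT>0$. The seller knows $T$ and the *network* $(A,\rho)$. Define the capacity region and its support function by
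$$P=\{q\in[0,1]^n: Aq\le\rho\},\qquad h(\pi)=\max_{q\in P}\pi\cdot q .$$
Vector inequalities, maxima $\vee$, minima $\wedge$ and positive parts are coordinatewise.

In round $t$ the seller posts prices $p(t)\in[0,1]^n$. She observes demand $d(t)\in[0,1]^n$, drawn from a distribution that depends only on $p(t)$, with $\mathbb E\,d_i(t)=D_i(p_i(t))$. Demand is served until the first round in which it cannot be met in full, and then the season ends. A *markdown policy* satisfies $p(1)\ge\dots\ge p(T)$. Policies may randomize unless stated otherwise.

**Definition 1 (Regret).** Let $\mathrm{OPT}$ be the best expected revenue of a policy that knows the demand distributions and may move prices freely. The regret of a policy is $\mathrm{OPT}$ minus its expected revenue.

In the *rationing* variant, the seller may serve any part of each round's demand, subject to inventory. All our results except Theorem 4 also hold in this variant. In proofs, we let a policy keep posting prices and observing demand after the season ends, without earning anything.

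### 2.1. Assumptions on Demand

For a known $L\ge1$, the class $\mathcal F_L$ consists of the instances in which every $D_i$ has two properties.

1. **Lipschitz:** $D_i$ is non-increasing and $L$-Lipschitz, and $D_i(1)=0$.
2. **Regular:** For every unit cost $\lambda\in[0,1]$, the profit $(p-\lambda)D_i(p)$ is unimodal in $p$.

Regularity follows from the usual assumption that revenue is concave in the demand rate. Write
$$R_i(p)=pD_i(p),\qquad \Pi_i(\lambda)=\max_{p\in[0,1]}(p-\lambda)D_i(p)\ge0 .$$

### 2.2. Our Policies

Both policies maintain a *plan* $y\in P$ of sales rates, which starts at $0$ and only increases. Prices follow the plan.

**Following a Plan.** Fix an accuracy $\varepsilon$. Let $K=\lceil L/\varepsilon\rceil$, $N=\lceil\varepsilon^{-2}\log T\rceil$ and $p_k=1-k/K$. Each product has its own counter $k$, initially $0$, and estimates $0=\hat d_0\le\hat d_1\le\cdots$ of its demand at $p_0,p_1,\dots$.

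Its *index* $\gamma_k$ is the largest $\lambda\in[0,1]$ such that
$$(p_l-\lambda)\hat d_l\ \ge\ (p_j-\lambda)\hat d_j-2\varepsilon\qquad\text{for all }j<l\le k. \tag{1}$$
We set $\gamma_k=0$ if no such $\lambda$ exists or if $k=K$. Thus $1=\gamma_0\ge\gamma_1\ge\cdots$. The index is the highest unit cost at which profit has not yet visibly peaked, and it serves as an estimate of marginal revenue.

> **Algorithm 1: Track$(i)$.** While $\gamma_k>0$ and $\hat d_k+2\varepsilon\le y_i$:
> 1. Increase $k$ by one. Offer product $i$ at $p_k$ for $N$ rounds, leaving other prices unchanged.
> 2. Let $\hat d_k$ be the larger of $\hat d_{k-1}$ and the observed average demand. Compute $\gamma_k$.

We write $g_i$ for the current index of product $i$, and $b_i$ for its current value of $\hat d_k+2\varepsilon$.

**Safe Moves.** A *state* is a pair $(q,g)\in P\times\mathbb R^n_+$. It is *final* if $g\cdot z\le g\cdot q$ for all $z\in P$ with $z\ge q$. A *move* from $(q,g)$ is a point $y\in P$ with $y\ge q$, and with $y_i=q_i$ whenever $g_i=0$.

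**Definition 2 (Safe Move, Deadlock).** A move $y$ is *safe* if, for every $z\in P$ with $z\ge q$, there is $z'\in P$ such that
$$y\le z'\le z\vee y\qquad\text{and}\qquad g\cdot z'\ge g\cdot z. \tag{2}$$
A non-final state is a *deadlock* if, for some $\delta>0$, no move with $0<\|y-q\|_1\le\delta$ is safe.

In words, any plan $z$ can make room for a safe move by giving up sales worth no more than those it gains. The existence of a deadlock depends only on $P$.

> **Algorithm 2: Safe Exchange.** While $(y,g)$ is not final:
> 1. Among the safe moves $y'$ from $(y,g)$ with $y'_i\le b_i$ whenever $g_i>0$, choose one that maximizes $g\cdot y'$.
> 2. Set $y\leftarrow y'$ and run Track$(i)$ for each $i$.

> **Algorithm 3: Greedy Markdown.** Repeat $M=\lceil\varepsilon^{-1/2}\rceil$ times:
> 1. Choose $v\in P$ that maximizes $g\cdot v$.
> 2. Set $y\leftarrow y+v/M$ and run Track$(i)$ for each $i$.

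Each policy keeps its last prices for the remaining rounds.

### 2.3. Our Results

Let $\kappa=\max\{1,\max_j\sum_iA_{ji}/\rho_j\}$ and $E_T=n\kappa\sqrt{T\log(mT)}$. For a fixed network, $E_T$ is a lower-order term.

**Theorem 1 (Upper Bound, No Deadlock).** If $P$ has no deadlock, then Safe Exchange with $\varepsilon=(nL\log T/T)^{1/4}$ has regret
$$O\big(n^{5/4}(L\log T)^{1/4}T^{3/4}+E_T\big)$$
on every instance in $\mathcal F_L$.

**Theorem 2 (Lower Bounds).** Fix a network. The constants below may depend on it.

(a) For every $L\ge1$, every markdown policy has worst-case regret $\Omega(T^{3/4})$ on $\mathcal F_L$.

(b) If $P$ has a deadlock, there are $L_0,c>0$ such that every markdown policy has regret at least $cT$ on some instance in $\mathcal F_{L_0}$ with deterministic demand.

**Theorem 3 (Upper Bound, Every Network).** On every network and every instance in $\mathcal F_L$, Greedy Markdown with $\varepsilon=(nL\log T/T)^{2/7}$ has expected revenue at least
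$$(1-1/e)\,\mathrm{OPT}-O\big(n^{8/7}(L\log T)^{1/7}T^{6/7}+E_T\big).$$

**Theorem 4 (Optimality of $1-1/e$).** For every $\eta>0$ there are a network and an $L$ with the following property. For every $T$, every deterministic markdown policy without rationing earns at most $(1-1/e+\eta)\,\mathrm{OPT}$ on some instance in $\mathcal F_L$ that has deterministic demand and $\mathrm{OPT}\ge T$.

**Theorem 5 (Classification).**

(a) If $h(\pi)+h(\pi')\ge h(\pi\wedge\pi')+h(\pi\vee\pi')$ for all $\pi,\pi'\ge0$, then $P$ has no deadlock.

For the next two parts, let $A$ be a 0/1 matrix, and let $S_i\neq\emptyset$ be the set of resources used by product $i$.

(b) If any two sets $S_i$ are nested or disjoint, then there is no deadlock for any $\rho\in(0,1]^m$.

(c) Suppose that each resource has a product that uses it alone, and that some two sets $S_i$ are neither nested nor disjoint. Then there is a deadlock for some $\rho\in(0,1]^m$.

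The submodularity in (a) holds for polymatroids and for every two-product network. It also holds when orders can be assigned, at the end of the season, to any of several warehouses. Before intersecting with the unit cube, that region has support function $\sum_j\rho_j\max_i\pi_i/a_{ji}$, where $a_{ji}$ is the stock that warehouse $j$ needs per unit of product $i$. A single resource is the case of one warehouse.

Intersecting with the cube replaces $h(\pi)$ by $\min_{\pi'\ge0}\{h(\pi')+\sum_i(\pi_i-\pi_i')^+\}$. This preserves submodularity (Topkis 1978).

## 3. Proof of Upper Bounds

We may assume $\varepsilon\le1$ and $nKN\le T$, since otherwise the bounds follow from $\mathrm{OPT}\le nT$. We begin with the standard dual bound.

**Lemma 1.** For every $\pi\in[0,1]^n$, we have $\mathrm{OPT}/T\le\sum_i\Pi_i(\pi_i)+h(\pi)$.

*Proof.* Let $s(t)\le d(t)$ be the sales of any policy, so that $\sum_ts(t)\in TP$. Its revenue is
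$$\sum_t(p(t)-\pi)\cdot s(t)+\pi\cdot\sum_ts(t)\le\sum_t(p(t)-\pi)^+\cdot d(t)+Th(\pi).$$
Take expectations. $\square$

Call a run *clean* if every average computed by Track is within $\varepsilon$ of its mean. By Hoeffding's inequality, this has probability at least $1-2/T$. Since demand is monotone, a clean run has $|\hat d_k-D_i(p_k)|\le\varepsilon$ throughout.

Fix a product and drop its subscript. When its plan is $y$, Track stops at
$$k(y)=\min\{k:\gamma_k=0\text{ or }\hat d_k+2\varepsilon>y\}.$$
Define $k^-(y)$ in the same way, with $\ge$ in place of $>$. The function $y\mapsto\gamma_{k(y)}$ is non-increasing and right-continuous, and its left limit is $\gamma_{k^-(y)}$.

**Lemma 2 (Index Lemma).** In a clean run, when the product's plan is $y$:

(i) every price posted so far satisfies $D(p)\le y$;

(ii) every $\pi\in[\gamma_{k(y)},\gamma_{k^-(y)}]$ satisfies $\Pi(\pi)+\pi y\le R(p_{k(y)})+17\varepsilon$.

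*Proof.* (i) We have $D(p_0)=0$. A price $p_k$ with $k\ge1$ is posted only if $\hat d_{k-1}+2\varepsilon\le y$. In that case $D(p_k)\le D(p_{k-1})+\varepsilon\le y$.

(ii) Let $\varphi_\lambda(p)=(p-\lambda)D(p)$. This function is $2L$-Lipschitz, so it varies by at most $2\varepsilon$ over one grid step. Put $\gamma_{-1}=1$. We claim that for every visited step $k$,
$$\lambda\in[\gamma_k,1]\ \Longrightarrow\ \max_{j\le k}\varphi_\lambda(p_j)\ge\Pi(\lambda)-2\varepsilon, \tag{3}$$
$$\lambda\in[0,\gamma_{k-1}]\ \Longrightarrow\ \varphi_\lambda(p_k)\ge\max_{j\le k}\varphi_\lambda(p_j)-6\varepsilon. \tag{4}$$

Claim (3) is immediate if $k=K$ or $\lambda=1$. Otherwise take $\lambda>\gamma_k$. Then (1) fails for some $j<l\le k$, so $\varphi_\lambda(p_l)<\varphi_\lambda(p_j)$. By unimodality, a maximizer lies in $[p_l,1]$, within one step of a visited price. The case $\lambda=\gamma_k<1$ follows by continuity.

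For (4), let $k\ge1$. Step $k$ was visited, so $\gamma_{k-1}>0$. Because $\hat d_l\ge\hat d_j$, the inequalities (1) at step $k-1$ hold for every $\lambda\le\gamma_{k-1}$. Hence $\varphi_\lambda(p_{k-1})\ge\varphi_\lambda(p_j)-4\varepsilon$ for all $j<k$. The last step costs at most $2\varepsilon$ more.

Now let $l$ be the first step in $[k^-(y),k(y)]$ with $\gamma_l\le\pi$. Then $\pi\in[\gamma_l,\gamma_{l-1}]$, so (3) and (4) give
$$\Pi(\pi)\le R(p_l)-\pi D(p_l)+8\varepsilon .$$
If $\pi>0$, then $\gamma_{k^-(y)}>0$, and so $D(p_l)\ge\hat d_{k^-(y)}-\varepsilon\ge y-3\varepsilon$. Whether or not $\pi>0$, we get $\Pi(\pi)+\pi y\le R(p_l)+11\varepsilon$. Finally, (4) with $\lambda=0$ gives $R(p_l)\le R(p_{k(y)})+6\varepsilon$. $\square$

**Lemma 3.** Suppose that in every clean run the last prices satisfy $\sum_iR_i\ge\beta\,\mathrm{OPT}/T-\Delta$, where $\beta\le1$ and $\Delta\ge0$. Then the expected revenue is at least
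$$\beta\,\mathrm{OPT}-\Delta T-O(n^2L\varepsilon^{-3}\log T+E_T).$$

*Proof.* Track uses at most $nKN=O(nL\varepsilon^{-3}\log T)$ rounds in total. In a clean run, mean demand always lies in $P$, by Lemma 2(i).

Let $Z=\kappa\sqrt{T\log(mT)}$. Each quantity $(Ad(t))_j/\rho_j$ lies in $[0,\kappa]$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, its sum over the first $\lfloor(T-Z)^+\rfloor$ rounds exceeds the sum of its conditional means by at most $Z$, for all $j$. On both events, at most $Z+1$ rounds fall after the end of the season.

Each lost round costs at most $n$, and the failure events cost $O(n)$ in expectation. $\square$

### 3.1. No Deadlock: Proof of Theorem 1

*The policy terminates.* The trivial move is safe. A limit of safe moves is safe, because we can pass to a convergent subsequence of the points $z'$ in (2). So the maximum in Step 1 exists.

Safe moves also compose. Let $y'$ be safe from $(y,g)$, and let $y''$ be safe from $(y',g)$. Applying (2) twice gives $z''$ with $y''\le z''\le z'\vee y''\le z\vee y''$ and $g\cdot z''\ge g\cdot z$. Thus $y''$ is safe from $(y,g)$.

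Suppose that the chosen $y'$ has $y_i'<b_i$ whenever $g_i>0$, and that $(y',g)$ is not final. This state is not a deadlock, so it has arbitrarily short nontrivial safe moves. Appending one increases $g\cdot y'$, a contradiction. Hence each iteration either triggers a markdown or is the last.

*The last plan maximizes a concave surrogate.* Let $y^*$ be the last plan. Define a concave function $f_i$ on $\mathbb R$ by $f_i(0)=0$ and the following slopes:

- slope $1$ at negative arguments;
- slope $\gamma_{k(x)}$, computed for product $i$, at $x\in[0,y_i^*]$;
- the last index $g_i$ beyond $y_i^*$.

Let $f(z)=\sum_if_i(z_i)$. We show by induction that some maximizer $z$ of $f$ on $P$ dominates the current plan. This is clear for $y=0$.

Consider a move from $(y,g)$ to $y'$. The slope of $f_i$ equals $g_i$ on $(y_i,y_i')$ and is at most $g_i$ beyond. Take $z'$ from (2). If $z_i<y_i'$, then $z_i'=y_i'$, so $f_i(z_i')-f_i(z_i)=g_i(z_i'-z_i)$. Otherwise $y_i'\le z_i'\le z_i$, so $f_i(z_i')-f_i(z_i)\ge g_i(z_i'-z_i)$. Summing gives $f(z')\ge f(z)$, so $z'$ is a maximizer that dominates $y'$.

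The last state is final. Therefore $f(z)-f(y^*)=g\cdot(z-y^*)\le0$ for every $z\ge y^*$ in $P$, and $y^*$ maximizes $f$ on $P$.

*The surrogate certifies the true revenue.* By optimality, $f$ has a supergradient $\pi$ at $y^*$ with $h(\pi)=\pi\cdot y^*$. Each $\pi_i$ lies in the interval of Lemma 2(ii). In a clean run, Lemmas 1 and 2 give
$$\mathrm{OPT}/T\le\sum_i\big(\Pi_i(\pi_i)+\pi_iy_i^*\big)\le\sum_iR_i+17n\varepsilon$$
at the last prices. Only the supergradient is used here, so estimation errors do not accumulate along the path. Lemma 3 with $\beta=1$ and $\Delta=17n\varepsilon$ completes the proof. $\square$

### 3.2. Every Network: Proof of Theorem 3

The plan stays in $P$, since $P$ is convex and contains $0$. Consider a clean run. Let $y^r$, $g^r$ and $R^r=\sum_iR_i^r$ be the plan, indices and revenue rate after $r$ iterations, and let $v^r$ be the next direction.

Lemma 2(i) gives $\Pi_i(g_i^{r+1})\ge R_i^r-g_i^{r+1}y_i^r$. Substituting this into Lemma 2(ii) at $y^{r+1}$ yields
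$$R^{r+1}\ge R^r+g^{r+1}\cdot v^r/M-17n\varepsilon .$$
Lemmas 1 and 2(ii) with $\pi=g^r$ give
$$\mathrm{OPT}/T\le R^r+17n\varepsilon+g^r\cdot v^r .$$

Put $G_r=\mathrm{OPT}/T-R^r$. Since $v^r\in[0,1]^n$ and indices never increase,
$$G_{r+1}\le\Big(1-\frac1M\Big)G_r+\frac1M\sum_i(g_i^r-g_i^{r+1})+34n\varepsilon .$$
The middle terms sum to at most $n/M$, and $G_0=\mathrm{OPT}/T$. Hence
$$G_M\le\frac{\mathrm{OPT}}{eT}+\frac nM+34n\varepsilon M .$$
Apply Lemma 3 with $\beta=1-1/e$ and $\Delta=O(n\sqrt\varepsilon)$. $\square$

## 4. Proof of Lower Bounds

### 4.1. The Cost of Noise: Proof of Theorem 2(a)

We adapt the argument of Jia et al. (2021) and Chen (2021) to our class. Choose $a\in(0,1]$ with $ae_1\in P$. Product 1 has Bernoulli demand with mean
$$D^\theta(p)=a\min\{1-p,\,1-\theta\},$$
and the other products have no demand. These instances lie in $\mathcal F_1$.

The best price is $\max\{\theta,1/2\}$, and it sells at rate at most $a/2$. So $\mathrm{OPT}\ge T\max R^\theta-O(1)$ by Hoeffding's inequality. It therefore suffices to bound from below
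$$G=\sup_\theta\ \mathbb E_\theta\sum_t\big(\max R^\theta-R^\theta(p_1(t))\big).$$

Suppose that $G\le T^{3/4}/72$. Under $\theta=0$, every price of at least $2/3$ loses at least $a/36$. The expected number of such rounds is thus at most $36G/a$. Divide $[2/3,5/6)$ into $J=\lceil T^{1/4}\rceil$ intervals of width $w=1/(6J)$. One of them, $[\theta-w,\theta)$, receives at most $36G/(aJ)$ rounds in expectation.

Let $B$ be the event that a price below $\theta-w$ is posted by round $T/2$. Markov's inequality gives $\mathbb P_0(B)\ge3/4$ for large $T$.

Until such a price is posted, instances $0$ and $\theta$ differ only in rounds inside the chosen interval. Each such round contributes at most $9aw^2$ to the Kullback–Leibler divergence. The total is at most $9G/J^3\le1/8$, so Pinsker's inequality gives $\mathbb P_\theta(B)\ge1/2$.

On $B$, at least $T/2$ rounds each lose at least $aw/6$ under $\theta$. Thus $G\ge aT/(144J)=\Omega(T^{3/4})$. $\square$

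### 4.2. The Cost of a Deadlock: Proof of Theorem 2(b)

Let $(q,g)$ be a deadlock, scaled so that $g\le\mathbf 1$. Let $I$ be the set of products $i$ with $g_i>0$ such that $q+\theta e_i\in P$ for some $\theta>0$. If $z\in P$ and $z\ge q$, then resetting $z_i$ to $q_i$ outside $I$ does not change $g\cdot z$.

Choose $\delta>0$ small enough that $2\delta\le\max\{g\cdot(z-q):z\in P,\ z\ge q\}$, and that every point of the compact set
$$Y=\{y\ge q:\ \|y-q\|_1=\delta,\ y_i=q_i\text{ for }i\notin I\}$$
is an unsafe move. We will force the policy to cross $Y$, and then penalize it wherever it crosses.

**Step 1: Finitely many demand caps.** For $u\ge q$, let $Z(u)$ be the set of maximizers of $g\cdot z$ over $\{z\in P:q\le z\le u\}$.

Fix $y\in Y$, and take $z$ for which (2) has no solution. By the observation above, we may assume that $z=q$ outside $I$. Put $u_\theta=((z\vee y)+\theta\mathbf 1_I)\wedge\mathbf 1$.

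For some $\theta>0$, every $z'\in Z(u_\theta)$ has a coordinate with $z_i'<y_i-2\theta$. Otherwise, a limit of counterexamples as $\theta\to0$ would solve (2). Moreover, $u_\theta$ dominates every point of $Y$ within $\ell_\infty$-distance $\theta$ of $y$.

By compactness, we obtain $\Delta>0$ and caps $u^1,\dots,u^J$ with this property:

$(*)$ For each $y\in Y$ there is $\alpha\in\{1,\dots,J\}$ such that $y\le u^\alpha$, and every $z\in Z(u^\alpha)$ has a coordinate with $z_i\le y_i-\Delta$.

Let $u^0$ equal $1$ on $I$ and $q$ elsewhere. All these caps exceed $q$ on $I$. So for some $\zeta_0>0$, the point $\bar q=q+\zeta_0\mathbf 1_I$ lies in $P$ and below every $u^\alpha$.

**Step 2: Demand curves.** For $\eta\le1$ and $\zeta\le\zeta_0$, define
$$r_i(x)=\tfrac14\big(\min\{x,q_i\}+\eta g_ix+\min\{x,\zeta\}\big)-x^2/L,\qquad F(z)=\sum_ir_i(z_i).$$
Let $z^\alpha$ be the unique maximizer of $F$ on $P^\alpha=P\cap[0,u^\alpha]$.

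First fix $\eta<\zeta_0/(2n)$ so small that, for every $\alpha$, the maximizers of $\sum_i\min\{z_i,q_i\}+\eta\,g\cdot z$ on $P^\alpha$ form exactly $Z(u^\alpha)$. This is possible because the problem is a linear program with finitely many vertices, and the first sum is maximized exactly when $z\ge q$.

The remaining terms of $F$ vanish uniformly as $\zeta\to0$ and $L\to\infty$. So we can choose $\zeta>0$ and $L>16n/\zeta_0$ such that:

- each $z^\alpha$ is within $\ell_1$-distance $\min\{\Delta,\delta\}/2$ of $Z(u^\alpha)$;
- each $r_i$ is positive on $(0,u_i^0]$.

We claim that $z_i^\alpha>0$ for $i\in I$. If not, move from $z^\alpha$ toward $\bar q$. The term $\min\{x,\zeta\}$ of product $i$ has derivative at least $\zeta_0$. Every other minimum term has non-negative derivative, since it is concave and $\bar q$ maximizes it on $[0,u^\alpha]$. So $F$ has derivative at least $(\zeta_0-\eta n)/4-2n/L>0$, a contradiction.

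Instance $\alpha$ has deterministic demand
$$D_i^\alpha(p)=\max\{x\in[0,u_i^\alpha]:r_i(x)\ge px\}.$$
The price $r_i(x)/x$ is at most $3/4$ and decreases in $x$ at rate at least $1/L$. Hence $D_i^\alpha$ is non-increasing, $L$-Lipschitz and zero at $p=1$. As $p$ falls, profit is first zero, then follows the concave function $r_i(x)-\lambda x$, and then falls once the cap is reached. The instance therefore lies in $\mathcal F_L$.

Also, $D^\alpha=D^0\wedge u^\alpha$. A fixed price vector earns $TF(z^\alpha)$.

**Step 3: Regret controls prices.** Let $x(t)=D^0(p(t))$, which is non-decreasing in $t$. Under instance $\alpha$, let $s(t)\le x(t)\wedge u^\alpha$ be the sales. Their average lies in $P^\alpha$.

Because prices decrease at rate at least $1/L$, product $i$ earns at most $r_i(s_i)-s_i(x_i-s_i)/L$ in a round. The function $F(s)+\|s-z^\alpha\|_2^2/L$ is concave. It is maximized on $P^\alpha$ at $z^\alpha$, where it has the same directional derivatives as $F$. Jensen's inequality now gives
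$$\text{Regret}\ \ge\ \frac1L\,\mathbb E\sum_{t,i}\Big[(s_i(t)-z_i^\alpha)^2+s_i(t)\big(x_i(t)-s_i(t)\big)\Big].$$
The bracket is affine in $s_i(t)\in[0,x_i(t)]$. Evaluating it at the endpoints, we obtain
$$\text{Regret}\ \ge\ \frac1L\,\mathbb E\sum_{t,i}\min\big\{(z_i^\alpha)^2,\ (x_i(t)-z_i^\alpha)^2\big\}. \tag{5}$$

**Step 4: Crossing $Y$.** Run the policy on instance $0$, with $x(0)=0$. Let $\tau$ be the first round with $\sum_{i\in I}(x_i(\tau)-q_i)^+\ge\delta$.

We have $\sum_{i\in I}(z_i^0-q_i)^+\ge3\delta/2$. So in every round before $\tau$, some product has $x_i(t)\le z_i^0-\delta/(2n)$. If $\mathbb P(\tau>T/2)\ge1/2$, then (5) gives linear regret on instance $0$.

Otherwise, consider the event $\tau\le T/2$. The segment from $x(\tau-1)\vee q$ to $x(\tau)\vee q$ contains a point $y\in Y$. For some $\alpha$, with probability at least $1/(2J)$, this event occurs and $(*)$ holds for $y$ and $\alpha$.

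In that case $x(t)\le y\le u^\alpha$ for all $t<\tau$. With the same random seed, the policy therefore posts the same first $\tau$ price vectors on instance $\alpha$.

Apply $(*)$ to the point of $Z(u^\alpha)$ nearest to $z^\alpha$. This gives a product $i$ with $y_i\ge q_i+\Delta$ and $z_i^\alpha\le y_i-\Delta/2$. In particular $i\in I$, and $x_i(t)\ge y_i$ for all $t\ge\tau$. Each of these rounds contributes at least $\min\{z_i^\alpha,\Delta/2\}^2/L>0$ to (5). Regret on instance $\alpha$ is therefore linear. $\square$

### 4.3. The Worst Networks: Proof of Theorem 4

We group products into families of similar variants. The best plan will include almost everything the policy has sold, apart from a few variants in each family. Those few are identified only after they have been marked down, and they consume a resource that the best remaining family needs.

**The network.** Fix a large integer $s$. Let
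$$\delta=\frac{1-1/e}{s},\qquad w_k=\frac1{1-(k-1)\delta},$$
so that $1=w_1\le\dots\le w_{s+1}=e$.

There are $s^2$ *variants*. Let $C$ be the set of $s$-tuples of variants. A *family* is a sequence $a\in C^s$, and a product is a pair $(a,b)$ of a family and a variant. Write
$$\bar q_a=s^{-2}\sum_bq_{ab},\qquad v(q)=\sum_a\bar q_a .$$

For $c\in C^s$, let $U_k(c)$ be the set of families that agree with $c$ in the first $k-1$ positions. Let $W_k(c)=U_k(c)\setminus U_{k+1}(c)$. A *selector* $\sigma$ assigns to each $a\in W_k(c)$, for each $k\le s$, an entry $\sigma(a)$ of the tuple $c_k$.

For each pair $(c,\sigma)$ there is a resource with capacity rate $1+3/s$ and consumption
$$\ell_{c,\sigma}(q)=\sum_{k=1}^sw_k\sum_{a\in W_k(c)}q_{a,\sigma(a)}+e\,\bar q_c+\frac{v(q)}s .$$
Every product uses every resource, so exhausting one resource stops all sales.

Demand is deterministic, with $D_{ab}(p)=\min\{u_{ab},\,s(1-p)\}$ for caps $u_{ab}\in[0,1]$. These instances lie in $\mathcal F_s$. Put $x_{ab}=\min\{1,s(1-p_{ab})\}$. The policy raises $x$ and observes $x\wedge u$.

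**The adversary.** All caps start at the provisional value $1$. In round $t$, move $x$ continuously along the segment from $x(t-1)$ to $x(t)$, where $x(0)=0$. Update the caps as described below, and then report $x(t)\wedge u$.

Let $H_a(x)$ be the expected maximum of $x_{ab}$ over $s$ independent uniform variants $b$. For $k=1,\dots,s$, stage $k$ begins with $c_1,\dots,c_{k-1}$ fixed, and ends when $\sum_{a\in U_k}H_a(x)$ reaches $\delta$.

At that moment, choose $c_k$ so that
$$\sum_{a\in W_k}\max_{b\in c_k}x_{ab}\ge(1-1/s)\,\delta. \tag{6}$$
To see that this is possible, draw $c_k$ uniformly. The same sum over all of $U_k$ has mean $\delta$. Each family is excluded from $W_k$ with probability $1/|C|$, and $\max_bx_{ab}\le s^2H_a$. So the excluded families contribute at most $s^2\delta/|C|\le\delta/s$ to the mean.

For $a\in W_k$, let $\sigma(a)$ attain the maximum in (6). Choose numbers $\mu_a\ge H_a(x)$ with $\sum_{a\in W_k}\mu_a=\delta$, and fix the caps
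$$u_{ab}=\max\{x_{ab},\mu_a\}.$$

If stages remain after round $T$, finish them by moving $x$ to $\mathbf 1$. The family $c$ keeps its caps at $1$. No cap is ever set below a previously reported demand, so the policy behaves identically on the resulting fixed instance.

We need a bound on these caps. Fix $a\in W_k$, and let $X_0,\dots,X_s$ be the values $x_{ab}$, at the end of stage $k$, of independent uniform variants. By Jensen's inequality and symmetry,
$$\mathbb E(X_0-H_a)^+\le\mathbb E\Big(X_0-\max_{j\ge1}X_j\Big)^+\le\frac{\mathbb E\max_{j\ge0}X_j}{s+1}\le\frac{H_a}s .$$
The last step holds because a random set of $s$ of these $s+1$ values contains the maximum with probability at least $s/(s+1)$. Therefore
$$\bar u_a\le(1+1/s)\,\mu_a. \tag{7}$$

**The benchmark.** Put $\mu_c=1/e$, so that $\sum_{a\in U_k}\mu_a=1/w_k$ for every $k$. Let $z_{ab}=0$ if $a\in W_k$ and $b$ is an entry of $c_k$. Otherwise let $z_{ab}=\mu_a$. Then $z\le u$ and $1-1/s\le v(z)\le1$.

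We check each resource $(c',\sigma')$. If $c'=c$, then $z$ consumes at most $e\mu_c+1/s=1+1/s$.

Otherwise, let $k$ be the first position at which $c'$ and $c$ differ. The terms of $\ell_{c',\sigma'}(z)$ for stages before $k$ vanish. Families in $U_k$ have weight $w_k$, except for those in $U_{k+1}(c')\subseteq W_k(c)$, which have weight at most $e$. Hence
$$\ell_{c',\sigma'}(z)\le1+e\delta+1/s\le1+3/s .$$

So $z\in P$. The prices $1-z_{ab}/s$ induce demand $z$, and thus $\mathrm{OPT}\ge s^2(1-1/s)^2T\ge T$.

**The policy.** Let $q$ be the demand in some round, and suppose that $j$ stages have been completed. By (7), the families in $W_1,\dots,W_j$ contribute at most $(1+1/s)j\delta$ to $v(q)$. The other families contribute at most $\delta$ if $j<s$, and exactly $\bar q_c$ if $j=s$. Thus
$$v(q)\le j\delta+\bar q_c+2/s .$$

The markdown constraint keeps the selected variants at or above their levels in (6). Comparing a Riemann sum with its integral gives
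$$\ell_{c,\sigma}(q)\ge(1-1/s)\,\delta\sum_{k\le j}w_k+e\bar q_c\ge-\ln(1-j\delta)-3/s+e\bar q_c .$$
The tangent line at $1-1/e$ shows that $-\ln(1-\xi)\ge e\xi+2-e$. Combining these inequalities,
$$v(q)\le\ell_{c,\sigma}(q)/e+1-2/e+4/s .$$

Sum this over the rounds that are served. There are at most $T$ of them, and they consume at most $(1+3/s)T$ of resource $(c,\sigma)$. A round earns at most $s^2v(q)$, so total revenue is at most $s^2(1-1/e+6/s)T$.

The ratio to $\mathrm{OPT}$ is at most $(1-1/e+6/s)/(1-1/s)^2$, which tends to $1-1/e$. $\square$

### 4.4. Unimodal Revenue Is Not Enough

**Proposition 1.** Consider one product with inventory $T/8$. There are two non-increasing Lipschitz demand curves with unimodal revenue such that every markdown policy has regret $\Omega(T)$ on one of them.

*Proof.* Demand is deterministic. Let $D(p)=(1-p)/2$. Let $D'$ agree with $D$ on $[0.7,1]$, equal $1$ on $[0,0.69]$, and be linear in between. Both revenue curves are unimodal.

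Let $X$ be the expected number of rounds with price below $0.7$. It is the same under both curves, because the two runs coincide until the first such price is posted.

Under $D$, the price $3/4$ earns $3T/32$, which equals the bound of Lemma 1 at $\pi=1/2$. For $p<0.7$ we have $(p-\frac12)^+D(p)\le\frac1{32}-\frac1{800}$. The proof of Lemma 1 then shows that regret under $D$ is at least $X/800$.

Under $D'$, the policy earns at most $3T/32+X$. An informed seller can post $0.85$, and switch to $0.69$ for the last $\lfloor T/20\rfloor$ rounds. This is feasible and earns at least $3T/32+T/800-1$. So regret under $D'$ is at least $T/800-1-X$. One of the two regrets is $\Omega(T)$. $\square$

## 5. Which Networks Have Deadlocks

### 5.1. Submodular Support Functions: Proof of Theorem 5(a)

Let $(q,g)$ be a non-final state. Let $y\ne q$ maximize $g\cdot z$ over $\{z\in P:z\ge q\}$, chosen with $y_i=q_i$ whenever $g_i=0$. We show that every $l$ with $q\le l\le y$ is safe.

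For $u\ge l$, linear programming duality gives
$$V(l,u):=\max\{g\cdot z:z\in P,\ l\le z\le u\}=\min_{\pi\ge0}\Phi_{l,u}(\pi),$$
where
$$\Phi_{l,u}(\pi)=h(\pi)+u\cdot(g-\pi)^+-l\cdot(\pi-g)^+ .$$

Complementary slackness for the problem defining $y$ gives $\pi^0\ge g$ such that $h(\pi^0)=\pi^0\cdot y$, and $y_i=q_i$ whenever $\pi_i^0>g_i$. Fix $\pi\ge0$ and put $\pi'=\pi\wedge\pi^0$. By submodularity,
$$h(\pi)\ge h(\pi')+h(\pi\vee\pi^0)-h(\pi^0)\ge h(\pi')+y\cdot(\pi-\pi^0)^+ .$$

We also have $(g-\pi)^+=(g-\pi')^+$, and for each $i$,
$$y_i(\pi_i-\pi_i^0)^+-l_i(\pi_i-g_i)^+\ge-q_i(\pi_i'-g_i)^+ .$$
If $\pi_i^0=g_i$, this follows from $y_i\ge l_i$. Otherwise $y_i=l_i=q_i$, and it holds with equality.

Hence $\Phi_{l,u}(\pi)\ge\Phi_{q,u}(\pi')$, and so $V(l,u)\ge V(q,u)$. Taking $u=z\vee l$ proves (2). $\square$

### 5.2. Nested Products: Proof of Theorem 5(b)

Let $(q,g)$ be non-final. Let $c_i$ be the smallest residual capacity $\rho_j-(Aq)_j$ over $j\in S_i$. As in Section 4.2, we may restrict attention to the nonempty set of products with $g_i>0$ and $c_i>0$.

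Let $c^*$ be the largest $c_i$, and call the products that attain it *top*. Let $M$ be a collection of top products with pairwise disjoint resource sets and maximum total $g$-value. Take any $0<\delta\le c^*$ such that $\delta\le c^*-c_i$ for all non-top $i$. We show that $q+\delta\mathbf 1_M$ is safe.

Given $z$, consider the vectors $\xi$ such that
$$q+\xi\in P,\qquad 0\le\xi\le(z-q)\vee\delta\mathbf 1_M,\qquad g\cdot\xi\ge g\cdot(z-q).$$
Choose one that maximizes $\sum_{i\in M}\min\{\xi_i,\delta\}$. It suffices to show that $\xi_i\ge\delta$ on $M$. Suppose instead that $\xi_i<\delta$ for some $i\in M$.

Order products by inclusion of their resource sets, breaking ties between equal sets by product number. Any two products that share a resource are then comparable. Let $\Lambda$ be the total of $\xi$ over the products strictly above $i$. Feasibility gives $\Lambda+\xi_i\le c^*$.

*Case 1: $\Lambda+\xi_i<c^*$.* Among the products strictly below $i$ with positive $\xi$, take the maximal ones, if there are any. They are top and pairwise disjoint. By the choice of $M$, their total value is at most $g_i$.

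Lower each of them by a small amount, and raise $\xi_i$ by that amount. The loads on their resources do not change. Every other resource in $S_i$ has load $\Lambda+\xi_i<c^*$, so it has room. The new vector satisfies all the constraints and has a larger objective, a contradiction.

*Case 2: $\Lambda+\xi_i=c^*$.* Then $\Lambda>c^*-\delta\ge0$. Let $a$ be the lowest product strictly above $i$ with $\xi_a>0$. Since $c_a\ge\Lambda$, product $a$ is top.

Every $i'\in M$ that shares a resource with $a$ lies strictly below $a$, because the members of $M$ are disjoint and $i$ lies below $a$. Each such $i'$ therefore has $\xi_{i'}\le c^*-\Lambda<\delta$. By the choice of $M$, their total value is at least $g_a$.

Lower $\xi_a$ by a small amount, and raise all these $\xi_{i'}$ by that amount. No load increases and the objective rises, again a contradiction. $\square$

### 5.3. Crossing Products: Proof of Theorem 5(c)

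Let products $f$ and $f'$ have resource sets that are neither nested nor disjoint. Label three resources so that $1\in S_f\setminus S_{f'}$, $2\in S_f\cap S_{f'}$ and $3\in S_{f'}\setminus S_f$. Give them capacities $\frac12,\frac34,\frac12$, and give all other resources capacity $1$.

Let products $1,2,3$ be the ones that use these resources alone. Set $g=2$ on these three, $g=3$ on $f$ and $f'$, and $g=0$ elsewhere. The state $(0,g)$ is not final. We show that every move $y$ with $0<\|y\|_1\le1/4$ is unsafe.

- Suppose that $y_f+y_{f'}>0$. Take $(z_1,z_2,z_3)=(\frac12,\frac34,\frac12)$, which has value $7/2$. Every feasible $z'\ge y$ has value at most $7/2-y_f-y_{f'}$.
- Suppose that $y_f=y_{f'}=0$ and $y_1>0$. Take $z_f=\frac12$, $z_2=y_2$ and $z_3=y_3$. Making room for $y$ gains $2y_1$ and loses at least $3y_1$. The case $y_3>0$ is symmetric.
- Suppose that only $y_2$ is positive. Take $z_f=z_{f'}=\frac38$. Making room for $y$ gains $2y_2$ and loses at least $3y_2$.

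All unlisted coordinates of $z$ are zero. In each case (2) has no solution, so $(0,g)$ is a deadlock. $\square$

These five products are the one-night and two-night stays in a hotel over three nights. They are also the itineraries on two flights that feed a third.

## 6. Conclusion

Under our demand assumptions, the shape of the capacity region determines the cost of learning with markdowns. A network either keeps the single-product rate $\tilde\Theta(T^{3/4})$ or loses a constant fraction of revenue on some instances. For deterministic policies without rationing, the best fraction guaranteed across all networks is $1-1/e$. Three questions remain open.

1. Theorem 2(b) shows that randomization and rationing cannot remove the linear loss. We do not know whether they improve the constant $1-1/e$.
2. The existence of a deadlock is a first-order statement over the reals, so it is decidable for rational data. We do not know its complexity, or that of computing safe moves on a general network.
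3. Our products interact only through inventory. With cross-price effects, the criterion would have to involve the demand model as well as the network.
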